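\documentclass[aps,pra,reprint]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\O}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1 \rangle}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Optimal fermionic partial tomography with few-copy measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how many copies of an $n$-mode fermionic state are needed to estimate all Majorana correlations of even degree at most $2k$, and hence the $k$-body reduced density matrix, when $c$ copies can be measured at a time. We take $k$ fixed, $n\geq 2k^2$, additive error $\eps\leq 1/24$, and success probability $2/3$. For $c=1$ the answer is $\Theta(n^k\eps^{-2}\log n)$, so the logarithm in the classical-shadow bound of Zhao, Rubin, and Miyake is necessary even for adaptive protocols. For $2\leq c\leq\min\{n^{1/100},10^{-6}\eps^{-2}\ln n\}$ the answer is $\Theta(\min\{n^k/c,\eps^{-2}\}\,\eps^{-2}\log n)$. The first branch is attained by a randomized weak-measurement scheme, and the second by a known two-copy protocol. Our main contribution is the matching lower bound, which allows arbitrary adaptive measurements. It shows that, for $\log n\ll\eps^{-2}\leq n^{1/200}$, improving on the two-copy rate by more than a constant factor requires joint measurements of $\Omega(\eps^{-2}\log n)$ copies, a batch size that is known to suffice.
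\end{abstract}

\maketitle

\emph{Introduction.}---Quantum simulations of molecules and materials usually end with the measurement of few-body correlations. Energies, response properties, and order parameters can all be computed from the $k$-body reduced density matrices ($k$-RDMs) of the simulated state. The number of state preparations spent on these matrices is therefore a basic cost of simulation.

Building on classical shadows~\cite{HKP20}, Zhao, Rubin, and Miyake~\cite{ZRM} showed that random Gaussian Clifford measurements estimate the $k$-RDM of $n$ modes to entrywise error $\eps$ from
\begin{equation}\label{eq:zrm}
\O\!\left[\binom{n}{k}\frac{k^{3/2}\log n}{\eps^2}\right]
\end{equation}
copies. They also showed that passing to a subgroup of these unitaries does not improve the variance. Their analysis has since been extended to more general observables~\cite{Wan,West} and to states of known particle number~\cite{Low,Koizumi}. King \emph{et al.}~\cite{KGKB} proved that, for fixed $k$, every single-copy protocol needs $\Omega(n^k/\eps^2)$ copies. This left the logarithm in Eq.~\eqref{eq:zrm} undecided.

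Joint measurements change the problem considerably. Call the largest number of copies measured together the batch size $c$. With $c=2$, Bell sampling~\cite{HKP21} followed by a sign-recovery step needs only $\O(\eps^{-4}\log n)$ copies~\cite{KGKB,CGY}. Polynomial-time versions are known at a higher sample cost~\cite{KGKB,JJSW,Li}. With much larger batches, general shadow tomography gives $\O(\eps^{-2}\log^2 n)$ copies~\cite{JHL,GPSTW}, and $c=\O(\eps^{-2}\log n)$ suffices for this (Ref.~\cite{JHL}; see Table~2 of Ref.~\cite{Li}).

The batch sizes in between are poorly understood. The closest work is that of Chen, Gong, and Ye~\cite{CGY}. They characterize the cost of estimating a list of Pauli observables up to a logarithm and a factor $2^{\O(c)}$. For the list of all $n$-qubit Paulis and $\eps<1/c$, they prove the lower bound $\Omega(\min\{2^n/(c\eps^2),1/(c^3\eps^4)\})$. Li~\cite{Li} proves $\Omega(\eps^{-4}\log L)$ for certain lists of $L$ Paulis when $c=2$. Chen, Gong, and Zhou~\cite{CGZ} show that at sufficiently high precision the gain from batching is at most linear in $c$, and Rubin~\cite{Rubin} studies batch size for the tomography of Gaussian states. These results leave room for the cost to fall steadily from $\eps^{-4}$ toward $\eps^{-2}$ as $c$ grows.

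In this Letter we find the sample complexity of fermionic partial tomography, up to a factor depending only on $k$, for $c=1$ and for all $c$ up to the limit in Eq.~\eqref{eq:cstar} below. We show that Eq.~\eqref{eq:zrm} can be divided by $c$, and that in this range no protocol beats both the resulting rate and the two-copy rate. In particular, at moderate precision the steady decrease does not occur. The cost stays at $\eps^{-4}\log n$ until $c$ reaches order $\eps^{-2}\log n$.

\emph{Fermionic RDMs and batch size.}---Let $\gamma_0,\ldots,\gamma_{2n-1}$ be Majorana operators. For $\bm\mu=\{\mu_1<\cdots<\mu_{2j}\}$, write
\begin{equation}
\Gamma_{\bm\mu}\coloneqq(-i)^j\gamma_{\mu_1}\cdots\gamma_{\mu_{2j}}.
\end{equation}
We study the task in Theorem~1 of Ref.~\cite{ZRM}. Given copies of an arbitrary state $\rho$, estimate $\tr(\Gamma_{\bm\mu}\rho)$ to additive error $\eps$ for all even $|\bm\mu|\leq 2k$ simultaneously, with probability at least $2/3$. These values determine the $k$-RDM to entrywise error $\eps$. The particle number of $\rho$ is not assumed to be fixed.

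A \emph{$c$-copy protocol} proceeds in rounds. In each round it applies a positive operator-valued measure (POVM) to at most $c$ fresh copies. The POVM and the number of copies may depend on all earlier outcomes, but only classical information passes between rounds. Ancillas and computation are unrestricted. We write $M_c$ for the least $M$ such that some $c$-copy protocol solves the task and never uses more than $M$ copies.

Define
\begin{equation}\label{eq:cstar}
c_*\coloneqq\min\{n^{1/100},\,10^{-6}\eps^{-2}\ln n\}.
\end{equation}
We have not optimized the two constants, and the statements involving $c_*$ are of asymptotic interest.

\begin{theorem}\label{thm:main}
Fix $k\geq1$, and let $n\geq 2k^2$ and $0<\eps\leq 1/24$. Then
\begin{equation}\label{eq:main1}
M_1=\Theta_k\!\left(\frac{n^k\log n}{\eps^2}\right),
\end{equation}
and for every integer $2\leq c\leq c_*$,
\begin{equation}\label{eq:main2}
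M_c=\Theta_k\!\left(\min\left\{\frac{n^k}{c},\frac{1}{\eps^2}\right\}\frac{\log n}{\eps^2}\right).
\end{equation}
The implied constants depend only on $k$.
\end{theorem}

Two of the upper bounds here are known. The one in Eq.~\eqref{eq:main1} is Eq.~\eqref{eq:zrm}, and the $\eps^{-4}$ branch of Eq.~\eqref{eq:main2} is Theorem~6 of Ref.~\cite{KGKB}. We prove the remaining upper bound and all the lower bounds. The proofs are in the Supplemental Material (SM), and we outline them next.

\emph{Randomized weak measurements.}---A Gaussian Clifford measurement pairs each Majorana operator with one partner. With $c$ copies in hand, each can be paired with about $c$ partners. For a pair of indices $e$, let
\begin{equation}
F_e\coloneqq\sum_{i=1}^c\Gamma_e^{(i)},
\end{equation}
where the superscript labels the copy. Measuring $F_e$ with resolution $\sqrt c$ adds noise comparable to its intrinsic fluctuations, yet reduces the mean of an overlapping pair by a fraction of only $\O(1/c)$. Weak collective measurements of this kind also underlie the shadow tomography algorithms of Refs.~\cite{Sinha,COPW}.

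We divide the Majorana indices at random into groups of size $2c$ and weakly measure random pairs inside each group. A given monomial of degree $2k$ is then covered by measured pairs with probability $\Omega_k[(c/n)^k]$. The joint cumulant of the corresponding $k$ readings is $c$ times a single-copy cumulant, while the noise in their product is $\O_k(c^{k/2})$. Balancing these factors gives the following bound.

\begin{theorem}\label{thm:upper}
Fix $k\geq1$ and let $0<\eps<1$. For every integer $2\leq c\leq\min\{n/k,\eps^{-2}\}$, a nonadaptive $c$-copy protocol solves the task with
\begin{equation}
M=\O_k\!\left(\frac{n^k\log n}{c\,\eps^2}\right)
\end{equation}
copies of $\rho$.
\end{theorem}

The proof is given in the SM, Sec.~\ref{sec:upper}.

\emph{The information in one batch.}---As in Refs.~\cite{CGY,KGKB}, our lower bound compares the maximally mixed state with states that hide a single correlation,
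\begin{equation}
\rho_{\bm\mu,t}\coloneqq 2^{-m}(\openone+t\Gamma_{\bm\mu}),
\end{equation}
here on $m$ modes. For a POVM on $b$ copies, let $p_0$ and $p_{\bm\mu,t}$ be the outcome distributions in the two cases. The main technical result bounds their relative entropy.

\begin{proposition}\label{prop:batch}
Let $0<\eps\leq1/24$ and $2m-2k\geq n$. Draw $\bm\mu$ uniformly among the $2k$-subsets of the $2m$ indices, and draw $t$ uniformly from $[3\eps,6\eps]$. For $2\leq b\leq c_*$, every POVM on $b$ copies satisfies
\begin{equation}\label{eq:batch}
\E_{\bm\mu,t}\KL(p_0\|p_{\bm\mu,t})\leq C_k\left(\frac{b^2\eps^2}{n^k}+b\,\eps^4\right).
\end{equation}
For $b=1$ the bound holds without the second term.
\end{proposition}

The difficulty lies in the second term. Expanding $(\openone+t\Gamma_{\bm\mu})^{\otimes b}$ produces $\binom b2$ terms of order $t^2$, and these commute for different $\bm\mu$. Bounding them by their variance gives $b^2\eps^4$, which would permit an $\eps^{-2}$ rate already at $b\sim\eps^{-2}$. Equation~\eqref{eq:batch} says that a measurement can extract only as much from them as it could from $b/2$ disjoint pairs of copies. The same must be shown for all higher orders, since $b\eps^2$ may be as large as a multiple of $\log n$.

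To prove this, we fix all but one index of $\bm\mu$. The remaining candidates anticommute and number at least $n$. We bound the information about them by the partition function of a random-sign sum over the candidates. A Lindeberg replacement argument, in the spirit of matrix universality~\cite{BvH}, turns this sum into a Gaussian random Hamiltonian on just $b$ Majorana operators, one for each copy, plus a negligible remainder. Its fluctuations are controlled by a two-copy identity. The result is an expression of the form $(1+r^4)^{b/2}-1$ with $r=\O(\eps)$, which is also the form of the $\chi^2$ divergence of $b/2$ Bell measurements. Details are in the SM, Sec.~\ref{sec:batch}.

\emph{Adaptive protocols.}---An adaptive protocol can concentrate on promising candidates, so the logarithm in Theorem~\ref{thm:main} does not follow from counting them. Instead, we hide $\Theta(n/k)$ correlations on disjoint sets of indices. To find all of them, a protocol must miss a typical one with probability $\O(k/n)$. A change of measure then shows that it must accumulate relative entropy $\Omega_k(\log n)$ against a typical correlation that is absent. The same mechanism appears in sequential sparse recovery~\cite{MN}. Combining it with Proposition~\ref{prop:batch} gives Theorem~\ref{thm:main} (SM, Sec.~\ref{sec:adaptive}).

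When $\eps$ is not too small, only the second restriction in Eq.~\eqref{eq:cstar} is active.

\begin{corollary}\label{cor:threshold}
Fix $k\geq 1$, and let $n\geq2k^2$ and $n^{-1/400}\leq\eps\leq1/24$. Then $M_c=\Theta_k(\eps^{-4}\log n)$ for all $2\leq c\leq10^{-6}\eps^{-2}\ln n$.
\end{corollary}

Suppose also that $\eps^{-2}/\log n\to\infty$. The protocol of Ref.~\cite{JHL} then uses $o(\eps^{-4}\log n)$ copies with $c=\O_k(\eps^{-2}\log n)$. So in this regime the batch size needed to improve on two-copy measurements is $\Theta_k(\eps^{-2}\log n)$, already for the 1-RDM. Since Majorana monomials are Pauli operators, this also shows that the batch size of Ref.~\cite{JHL} has the optimal order for general shadow tomography at its sample cost.

\emph{Conclusions.}---For fixed $k$, the single-copy bound of Ref.~\cite{ZRM} is optimal up to a constant. For batch sizes $2\leq c\leq c_*$, the optimal strategy is either to spread weak measurements over $c$ times as many pairs, or to use Bell sampling and ignore the additional memory.

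Several questions remain. We have not tracked the dependence on $k$, and the restriction $c\leq n^{1/100}$ is likely an artifact of the proof. The protocol that attains the $\eps^{-4}$ branch is not computationally efficient. Finally, our results do not decide whether unrestricted joint measurements can reduce $\O(\eps^{-2}\log^2n)$ to $\O(\eps^{-2}\log n)$.

\onecolumngrid
\appendix

\section*{Supplemental Material}

\section{Additional notation}\label{sec:notation}

The letters $C$ and $C_k$ denote positive constants, universal and depending only on $k$ respectively, whose values may change between occurrences. For an index set $S$ of any size, $\gamma_S$ is the ordered product and $\Gamma_S\coloneqq(-i)^{\binom{|S|}{2}}\gamma_S$ is the corresponding Hermitian involution. Two even monomials anticommute exactly when their index sets have odd intersection. We always pad a family of Majorana operators to even size, so that every nontrivial monomial is traceless. The normalized trace is $\tau$, and $\lmax$ is the largest eigenvalue.

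Given a POVM $\{E_y\}$, we write $\E_y$ for the average under $p_0(y)=\tau(E_y)$, and we set
\begin{equation}
\avg{X}_y\coloneqq\tau(E_yX)/\tau(E_y).
\end{equation}
This is the expectation of $X$ in a state, and $\E_y\avg X_y=\tau(X)$. For continuous outcomes, read $E_y$ as a density.

We use the following standard facts.
\begin{enumerate}
\item[(F1)] Pairwise anticommuting Hermitian involutions $O_a$ satisfy $\sum_a\avg{O_a}^2\leq1$ in every state.

\item[(F2)] Let $H=\sum_a\xi_ah_aO_a$ in dimension $d$, where the $\xi_a$ are independent standard Gaussians, the $O_a$ are Hermitian involutions, and the real numbers $h_a$ satisfy $\sum_ah_a^2\leq\sigma^2$. Then~\cite{Tropp}
\begin{equation}
\E\tau(e^{sH})\leq e^{s^2\sigma^2/2},\qquad
\E\lmax(H)\leq\sigma\sqrt{2\ln d},\qquad
\Pr[\|H\|>x]\leq2d\,e^{-x^2/2\sigma^2}.
\end{equation}

\item[(F3)] For the same $H$, the function $\xi\mapsto\lmax(H)$ is $L$-Lipschitz with $L^2=\max_\omega\sum_ah_a^2\avg{O_a}_\omega^2$, the maximum being over states. Gaussian concentration~\cite{BLM} therefore gives
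\begin{equation}
\ln\E e^{\theta\lmax(H)}\leq\theta\E\lmax(H)+\theta^2L^2/2\qquad(\theta>0).
\end{equation}

\item[(F4)] For $f\colon\{\pm1\}^b\to\mathbb R$ with Fourier expansion $f(x)=\sum_S\hat f(S)\prod_{i\in S}x_i$, Bonami's inequality~\cite{OD} states that $\|f\|_4^2\leq\sum_S3^{|S|}\hat f(S)^2$. The norms refer to the uniform distribution.

\item[(F5)] For martingale differences $\zeta_t$ and $p\geq2$, the Burkholder--Rosenthal inequality~\cite{Burkholder} states that
\begin{equation}
\E\Big|\sum_t\zeta_t\Big|^p\leq C_p\Big[\E\Big(\sum_t\E[\zeta_t^2\mid\text{past}]\Big)^{p/2}+\sum_t\E|\zeta_t|^p\Big].
\end{equation}
\end{enumerate}

The two-copy identity mentioned in the main text gives the following bound.

\begin{lemma}\label{lem:gen}
For every state $\omega$ of a family of Majorana operators and all weights $w_a\geq0$,
\begin{equation}
\sum_{|S|\ \mathrm{even}}\avg{\Gamma_S}_\omega^2\prod_{a\in S}w_a\leq\prod_a(1+w_a^2)^{1/2}.
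\end{equation}
The same bound holds for the sum over odd $|S|$.
\end{lemma}

\begin{proof}
The operators $\gamma_a\otimes\gamma_a$ are commuting Hermitian involutions. Hence $W=\prod_a(\openone+iw_a\gamma_a\otimes\gamma_a)$ has norm $\prod_a(1+w_a^2)^{1/2}$. The operator $i^{|S|}\gamma_S\otimes\gamma_S$ equals $\Gamma_S\otimes\Gamma_S$ for even $|S|$ and $i\Gamma_S\otimes\Gamma_S$ for odd $|S|$. The two sums are thus the real and imaginary parts of $\tr[W(\omega\otimes\omega)]$.
\end{proof}

On $m$ modes, the choice $w_a=m^{-1/2}$ gives $\sum_{|\bm\mu|=2k}\avg{\Gamma_{\bm\mu}}_\omega^2\leq e\,m^k$. For a uniformly random $2k$-subset, it follows that
\begin{equation}\label{eq:index}
\E_{\bm\mu}\avg{\Gamma_{\bm\mu}}_\omega^2\leq C_k\,m^{-k}.
\end{equation}
This order of magnitude is known~\cite{KGKB,ACKK}.

\section{Computations with the weak-measurement ensemble}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}.

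\subsection{The measurement}

For each batch of $c$ copies, choose uniformly at random $\lfloor n/c\rfloor\geq k$ disjoint groups of $2c$ Majorana indices. Each group contains $T=c(2c-1)\geq6$ pairs. In each group, independently, perform $T$ steps. In each step, draw a uniformly random pair $f$ from the group and apply the instrument with Kraus operators
\begin{equation}
A_x=(2\pi c)^{-1/4}\exp\left[-\frac{(x-F_f)^2}{4c}\right],\qquad x\in\mathbb R.
\end{equation}
The reading $x$ is distributed as a measurement of $F_f$ plus independent Gaussian noise of variance $c$. Kraus operators from different groups commute, because they are built from even operators on disjoint indices.

If the reading is ignored, the instrument multiplies the coherence between eigenvalues $u$ and $u'$ of $F_f$ by $e^{-(u-u')^2/8c}$. This is the same channel as applying $e^{i\phi\Gamma_f/2}$ to every copy, with a common Gaussian angle $\phi$ of mean zero and variance $1/c$. In the Heisenberg picture, the rotation acts as
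\begin{equation}\label{eq:rotation}
\Gamma_e\mapsto\cos\phi\,\Gamma_e\pm\sin\phi\,\Gamma_{e\triangle f}\qquad\text{if }|e\cap f|=1,
\end{equation}
and it fixes $\Gamma_e$ otherwise.

Suppose that the pair $e$ is drawn for the first time at step $t_e$. Conditional on this event, the earlier pairs in its group are independent and uniform among the other $T-1$ pairs, of which $4c-4$ meet $e$. On average, each earlier step therefore multiplies $F_e$ by
\begin{equation}
q=1-\frac{4c-4}{T-1}\left(1-e^{-1/2c}\right)\geq1-\frac{2}{T-1}.
\end{equation}
In particular, $q^{t_e-1}\geq(3/5)^5$. We define $Y_e$ to be the reading at step $t_e$ divided by $q^{t_e-1}$.

\begin{lemma}\label{lem:readings}
Let $e_1,\ldots,e_j$ be pairs in distinct groups. Conditional on the groups and on the times $t_{e_1},\ldots,t_{e_j}\leq T$,
\begin{equation}\label{eq:moments}
\E\prod_{l\in A}Y_{e_l}=\tr\Big(\rho^{\otimes c}\prod_{l\in A}F_{e_l}\Big)\qquad\text{for all }A\subseteq\{1,\ldots,j\}.
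\end{equation}
Moreover, each $e\in\{e_1,\ldots,e_j\}$ satisfies $\|Y_e-c\tr(\Gamma_e\rho)\|_{2k}\leq C_k\sqrt c$.
\end{lemma}

\begin{proof}
The first-moment operator of $Y_e$ is $q^{-(t_e-1)}q^{t_e-1}F_e=F_e$. The joint POVM is the product of the commuting POVMs of the groups, which gives Eq.~\eqref{eq:moments}.

For the second claim, we may ignore the other groups and the earlier readings. After $t<t_e$ steps the state is then a mixture of states $\rho_t^{\otimes c}$, where $\rho_t$ results from $t$ random rotations. Put $v_t=\tr(\Gamma_e\rho_t)$. By Eq.~\eqref{eq:rotation}, $v_t=qv_{t-1}+\zeta_t$ with martingale differences $\zeta_t$. If the pair $f$ drawn at step $t$ meets $e$, then
\begin{equation}
|v_t-v_{t-1}|\leq\phi^2/2+|\phi|\,|\tr(\Gamma_{e\triangle f}\rho_{t-1})|,
\end{equation}
and otherwise $v_t=v_{t-1}$. The operators $\Gamma_{e\triangle f}$ form two anticommuting families, so by (F1) their squared expectations sum to at most $2$. Hence, for $p\geq2$,
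\begin{equation}
\E[|\zeta_t|^p\mid\text{past}]\leq\frac{C_p}{T-1}\left(4c\cdot c^{-p}+2c^{-p/2}\right)\leq\frac{C_p'\,c^{-p/2}}{T}.
\end{equation}
Applying (F5) to $\sum_{t<t_e}q^{t_e-1-t}\zeta_t$ gives $\|v_{t_e-1}-q^{t_e-1}v_0\|_{2k}\leq C_kc^{-1/2}$.

Given the rotations, the reading at step $t_e$ differs from $cv_{t_e-1}$ by a sum of $c$ independent bounded centered variables and a Gaussian of variance $c$. This difference has $2k$-norm at most $C_k\sqrt c$. The claim follows from the triangle inequality and the lower bound on $q^{t_e-1}$.
\end{proof}

\subsection{The estimator}

Let $|\bm\mu|=2j\leq2k$, and split $\bm\mu$ into consecutive pairs $e_1,\ldots,e_j$, so that $\Gamma_{\bm\mu}=\prod_l\Gamma_{e_l}$. Let $K_{\bm\mu}$ be the joint cumulant of the commuting observables $\Gamma_{e_1},\ldots,\Gamma_{e_j}$ in the state $\rho$. The moment--cumulant formula writes $\tr(\Gamma_{\bm\mu}\rho)$ as a sum of at most $C_k$ products of the numbers $K_{\bm\nu}$, $\bm\nu\subseteq\bm\mu$, each of which is bounded by $C_k$. It therefore suffices to estimate every $K_{\bm\mu}$ to error $\eps/C_k$.

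Say that a batch \emph{covers} $\bm\mu$ if the pairs $e_l$ lie in distinct groups and each is drawn at least once. This event depends only on the classical random choices. With $g=\lfloor n/c\rfloor$, its probability is at least
\begin{equation}\label{eq:cover}
\frac{g!}{(g-j)!}\left[\frac{2c(2c-1)}{(2n)^2}\right]^j(1-e^{-1})^j\geq\frac{1}{C_k}\left(\frac cn\right)^j.
\end{equation}
Conditional on coverage, Eq.~\eqref{eq:moments} shows that $Y_{e_1},\ldots,Y_{e_j}$ have the same joint cumulant as $F_{e_1},\ldots,F_{e_j}$. Cumulants add over independent copies, so this cumulant is $cK_{\bm\mu}$.

Take $j$ covering batches, with readings $Y^{[1]},\ldots,Y^{[j]}$. Following Good's formula for cumulants~\cite{Good}, set
\begin{equation}
Z\coloneqq\frac{1}{cj}\prod_{l=1}^j\Big(\sum_{p=1}^je^{2\pi ip/j}\,Y_{e_l}^{[p]}\Big).
\end{equation}
The joint cumulant of any $a$ of the $j$ factors contains the multiplier $\sum_pe^{2\pi ipa/j}$. This vanishes for $0<a<j$ and equals $j$ for $a=j$. Thus $\E Z=K_{\bm\mu}$.

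For $j\geq2$, the factors do not change when the readings are centered. H\"older's inequality and Lemma~\ref{lem:readings} then give $\E|Z-\E Z|^2\leq C_kc^{j-2}$. For $j=1$, this bound is immediate from the lemma.

Apply median-of-means estimation to independent samples of $\operatorname{Re}Z$. Error $\eps/C_k$ with failure probability $(2n)^{-2k}/6$ requires
\begin{equation}
\O_k\big[(1+c^{j-2}\eps^{-2})\log n\big]=\O_k(c^{j-2}\eps^{-2}\log n)
\end{equation}
covering batches, where we used $c\leq\eps^{-2}$. By Eq.~\eqref{eq:cover} and a Chernoff bound, a total of $\O_k(n^kc^{-2}\eps^{-2}\log n)$ batches supplies this many, except with probability $(2n)^{-2k}/6$. There are at most $(2n)^{2k}$ monomials, and each batch uses $c$ copies. A union bound completes the proof of Theorem~\ref{thm:upper}.

\section{The information in one batch}\label{sec:batch}

This section proves Proposition~\ref{prop:batch}. In Sec.~\ref{sec:star} we bound what one POVM can learn about many anticommuting observables. In Sec.~\ref{sec:analytic} we show how to pass from a bound of $\chi^2$ type to the relative entropy. Section~\ref{sec:combine} combines the two.

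\subsection{Many anticommuting observables}\label{sec:star}

Let $P_1,\ldots,P_D$ be pairwise anticommuting Hermitian involutions such that every nonempty product of distinct ones is traceless. Fix a POVM on $b$ copies. For $f\colon\{\pm1\}^b\to\mathbb R$, put
\begin{equation}
X_j\coloneqq f(P_j^{(1)},\ldots,P_j^{(b)})=\sum_S\hat f(S)P_j^S,\qquad P_j^S\coloneqq\prod_{i\in S}P_j^{(i)}.
\end{equation}
We compare two quantities:
\begin{equation}
I(f)^2\coloneqq\frac1D\sum_{j=1}^D\E_y\avg{X_j}_y^2,\qquad
J(f)^2\coloneqq\max_\omega\sum_{|S|\ \mathrm{even}}\hat f(S)^2\avg{\Gamma_S}_\omega^2.
\end{equation}
In $J$, the monomials $\Gamma_S$ are formed from $b$ auxiliary Majorana operators $\alpha_1,\ldots,\alpha_b$, and $\omega$ ranges over their states. Both $I$ and $J$ are seminorms, and both are at most $\|f\|_2$. For $I$, this follows from $\E_y\avg{X_j}_y^2\leq\tau(X_j^2)=\|f\|_2^2$.

\begin{lemma}\label{lem:star}
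If $f$ has mean zero and $|f|\leq B$ with $B\geq1$, then
\begin{equation}
I(f)^2\leq J(f)^2+CB^3b^{3/2}D^{-1/8}.
\end{equation}
\end{lemma}

\begin{proof}
Set $\theta=D^{-1/8}$. We may assume $\theta B\sqrt b\leq1$, since otherwise the error term exceeds $B^2\geq I(f)^2$. Let $g_1,\ldots,g_D$ be independent uniform signs. We bound the partition function
\begin{equation}
\mathcal Z\coloneqq\E_g\tau\Big(\exp\Big[\theta\sum_jg_jX_j\Big]\Big)
\end{equation}
from both sides.

\emph{Step 1: the lower bound.} Jensen's inequality gives $\tau(e^H)=\E_y\avg{e^H}_y\geq\E_ye^{\avg H_y}$ for Hermitian $H$. Hence $\mathcal Z\geq\E_y\prod_j\cosh(\theta\avg{X_j}_y)$. Apply Jensen's inequality again, and use $\ln\cosh x\geq x^2/2-|x|^3$ for $|x|\leq1$. This yields
\begin{equation}\label{eq:Zlower}
\ln\mathcal Z\geq\tfrac12D\theta^2I(f)^2-D\theta^3B^3.
\end{equation}

\emph{Step 2: Gaussian replacement.} The normalized trace of a word in the $P_j^{(i)}$ is determined by their commutation relations and by the tracelessness assumption. To compute $\mathcal Z$, we may therefore substitute
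\begin{equation}
P_j^{(i)}=-i\alpha_i\beta_{j,i},
\end{equation}
where all the $\alpha_i$ and $\beta_{j,i}$ are distinct Majorana operators. These products obey the same relations and the same tracelessness condition.

Introduce further Majorana operators $\chi_1,\ldots,\chi_D$. Let $O_{j,S}$ be the Hermitian monomial proportional to $\alpha_S$ if $|S|$ is even, and to $\alpha_S\chi_j$ if $|S|$ is odd. With independent standard Gaussians $\xi_{j,S}$, define
\begin{equation}
G_j\coloneqq\sum_S\hat f(S)\,\xi_{j,S}\,O_{j,S}.
\end{equation}
All the operators $X_j$ and $G_j$ are even.

Let $U$ and $V$ be even operators that involve neither $\chi_j$ nor any $\beta_{j,i}$. They commute with these Majorana operators, so
\begin{equation}
P_j^SVP_j^S=\alpha_SV\alpha_S^\dagger=O_{j,S}VO_{j,S}.
\end{equation}
Also, $\tau(UP_j^SVP_j^{S'})=0$ for $S\neq S'$, because every monomial in the product contains some $\beta_{j,i}$. Since $\hat f(\varnothing)=0$, we obtain
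\begin{equation}\label{eq:match}
\tau(UX_j)=0=\E\tau(UG_j),\qquad\tau(UX_jVX_j)=\E\tau(UG_jVG_j).
\end{equation}

Fix the other random variables, and let $K=\theta\sum_{l<j}G_l+\theta\sum_{l>j}g_lX_l$. For Hermitian $Y$, put $\varphi_Y(s)=\tau(e^{K+sY})$. Duhamel's formula gives
\begin{equation}
\varphi_Y'(0)=\tau(e^KY),\qquad\varphi_Y''(0)=\int_0^1\tau(e^{uK}Ye^{(1-u)K}Y)\,du.
\end{equation}
Together with H\"older's inequality for Schatten norms, it also gives
\begin{equation}
|\varphi_Y'''(s)|\leq\|Y\|^3\varphi_Y(s)\leq\|Y\|^3e^{s\|Y\|}\tau(e^K)\qquad(s\geq0).
\end{equation}
By Eq.~\eqref{eq:match}, the averaged Taylor expansions for $Y=g_jX_j$ and $Y=G_j$ agree through second order.

To bound the remainders, note first that $\|X_j\|\leq B$. The operator $G_j$ involves only $b+1$ Majorana operators, so its norm can be computed in dimension at most $2^{b/2+1}$. The tail bound in (F2), with $\sigma=B$, and the assumption $\theta B\sqrt b\leq1$ imply $\E\|G_j\|^3e^{\theta\|G_j\|}\leq CB^3b^{3/2}$. Finally, $\tau(e^K)\leq\E\tau(e^{K+\theta G_j})$ by convexity. Therefore
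\begin{equation}
\E\tau(e^{K+\theta g_jX_j})\leq(1+C\theta^3B^3b^{3/2})\,\E\tau(e^{K+\theta G_j}).
\end{equation}
Replacing the $D$ summands one after another, we find
\begin{equation}\label{eq:Zreplace}
\ln\mathcal Z\leq\ln\E\tau\big(e^{\theta(H_{\mathrm e}+H_{\mathrm o})}\big)+CD\theta^3B^3b^{3/2}.
\end{equation}
Here $H_{\mathrm e}$ and $H_{\mathrm o}$ collect the terms of $\sum_jG_j$ with even and odd $|S|$, respectively. They are independent, and each satisfies (F2) with $\sigma^2=DB^2$.

\emph{Step 3: the even part.} The operator $H_{\mathrm e}$ involves only the $\alpha_i$, so (F2) gives $\E\lmax(H_{\mathrm e})\leq CB\sqrt{bD}$. Its Lipschitz constant in (F3) is $\sqrt D\,J(f)$. Hence
\begin{equation}\label{eq:even}
\ln\E e^{\theta\lmax(H_{\mathrm e})}\leq\tfrac12D\theta^2J(f)^2+C\theta B\sqrt{bD}.
\end{equation}

\emph{Step 4: the odd part.} For fixed odd $S$, the operators $O_{1,S},\ldots,O_{D,S}$ anticommute. By (F1), the Lipschitz constant of $\lmax(H_{\mathrm o})$ is at most $B$. It remains to bound the mean. The estimate in (F2) is too weak here, since $H_{\mathrm o}$ acts in a dimension that is exponential in $D$.

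Work in the algebra of the $\alpha_i$ and $\chi_j$, padded by one more $\alpha$ if necessary. Let $\omega$ be the density of a top eigenvector of $H_{\mathrm o}$ with respect to $\tau$, so that $\omega=\sum_R\avg{\Gamma_R}_\omega\Gamma_R$. Put $\eta=D^{-1/4}$. Flip the sign of each $\chi_j$ independently with probability $(1-\eta)/2$, which is a mixture of unitary conjugations, and call the resulting density $\omega'$. Every term of $H_{\mathrm o}$ contains exactly one $\chi_j$, so $\tau(\omega'H_{\mathrm o})=\eta\lmax(H_{\mathrm o})$.

Now apply both parts of Lemma~\ref{lem:gen}, with weight $1$ on the $\alpha_i$ and weight $\eta^2$ on the $\chi_j$. This gives
\begin{equation}
\tau(\omega'^2)\leq2\cdot2^{(b+1)/2}(1+\eta^4)^{D/2}\leq e^{Cb}.
\end{equation}
By the Jensen and Cauchy--Schwarz inequalities, for $s>0$,
\begin{equation}
e^{2s\eta\lmax(H_{\mathrm o})}\leq\tau(\omega'e^{sH_{\mathrm o}})^2\leq e^{Cb}\,\tau(e^{2sH_{\mathrm o}}).
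\end{equation}
Take logarithms, average, and use (F2) to get $2s\eta\E\lmax(H_{\mathrm o})\leq Cb+2s^2DB^2$. The choice $s=\sqrt{b/D}/B$ gives $\E\lmax(H_{\mathrm o})\leq CB\sqrt b\,D^{3/4}$. By (F3),
\begin{equation}\label{eq:odd}
\ln\E e^{\theta\lmax(H_{\mathrm o})}\leq\tfrac12\theta^2B^2+C\theta B\sqrt b\,D^{3/4}.
\end{equation}

\emph{Step 5: conclusion.} We have $\tau(e^{\theta(H_{\mathrm e}+H_{\mathrm o})})\leq e^{\theta\lmax(H_{\mathrm e})}e^{\theta\lmax(H_{\mathrm o})}$, and the two factors are independent. Combine Eqs.~\eqref{eq:Zlower}, \eqref{eq:Zreplace}, \eqref{eq:even}, and \eqref{eq:odd}, and divide by $D\theta^2/2$. The result is
\begin{equation}
I(f)^2\leq J(f)^2+\frac{B^2}{D}+\frac{CB\sqrt b}{\theta D^{1/4}}+C\theta B^3b^{3/2}.
\end{equation}
Substituting $\theta=D^{-1/8}$ proves the lemma.
\end{proof}

\subsection{From likelihood ratios to relative entropy}\label{sec:analytic}

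For adaptive protocols we need the relative entropy in the order $\KL(p_0\|p_{\bm\mu,t})$. This quantity is sensitive to small likelihood ratios, which a $\chi^2$ bound does not control. Averaging over $t$ resolves the problem, because a bounded analytic function that equals $1$ at the origin cannot be small on a whole interval.

\begin{lemma}\label{lem:analytic}
Let $r>0$, and let $\ell(z)=1+\sum_{l\geq1}\ell_lz^l$ be a random polynomial. Suppose that $\ell(t)>0$ and $\E\ell(t)=1$ for every $t\in[r/8,r/4]$. Put $h^2=\sum_{l\geq1}|\ell_l|^2r^{2l}$. Then, for an independent uniform $t$ in this interval,
\begin{equation}
\E\E_t[-\ln\ell(t)]\leq C\ln(1+\E h^2).
\end{equation}
\end{lemma}

\begin{proof}
First fix the polynomial. By the Cauchy--Schwarz inequality, $|\ell(z)-1|\leq h$ for $|z|\leq r/2$. Rescale this disk to the unit disk, so that $t$ becomes uniform on $[1/4,1/2]$. The function $u=\ln[(1+h)/|\ell|]$ is nonnegative on the disk, and $u(0)=\ln(1+h)$. The Poisson--Jensen formula gives
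\begin{equation}
u(z)=u_0(z)+\sum_\zeta G(z,\zeta),\qquad G(z,\zeta)=\ln\left|\frac{1-\bar\zeta z}{z-\zeta}\right|\geq0,
\end{equation}
where $u_0\geq0$ is harmonic and $\zeta$ runs over the zeros of $\ell$ in the open disk.

We compare each term with its value at the origin. Harnack's inequality gives $u_0(t)\leq3u_0(0)$. For $|\zeta|\geq3/4$, Harnack's inequality on the disk of radius $3/4$ gives $G(t,\zeta)\leq5G(0,\zeta)$. For $|\zeta|<3/4$, we have $\E_tG(t,\zeta)\leq\E_t\ln(2/|t-\operatorname{Re}\zeta|)\leq C$, while $G(0,\zeta)\geq\ln(4/3)$. Summing these estimates,
\begin{equation}\label{eq:jensen}
\E_t[-\ln\ell(t)]\leq\E_tu(t)\leq Cu(0)=C\ln(1+h).
\end{equation}

If $\E h^2\geq1$, the lemma follows from Eq.~\eqref{eq:jensen} and $\E\ln(1+h)\leq\ln(1+\sqrt{\E h^2})\leq\ln(1+\E h^2)$.

Suppose instead that $\E h^2<1$. Each polynomial satisfies
\begin{equation}
\E_t[\ell(t)-1-\ln\ell(t)]\leq Ch^2.
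\end{equation}
For $h\leq1/2$, this follows from $x-\ln(1+x)\leq x^2$ on $[-1/2,1/2]$. For $h>1/2$, it follows from Eq.~\eqref{eq:jensen} and $|\ell(t)-1|\leq h$. Now average over the polynomial, and use $\E\ell(t)=1$ and $\E h^2\leq2\ln(1+\E h^2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:batch}}\label{sec:combine}

Put $r=24\eps\leq1$, so that $t$ is uniform on $[r/8,r/4]$. The likelihood ratio $p_{\bm\mu,t}(y)/p_0(y)$ is the value at $z=t$ of
\begin{equation}
\ell(z)=\Big\langle\prod_{i=1}^b\big(\openone+z\Gamma_{\bm\mu}^{(i)}\big)\Big\rangle_y.
\end{equation}
We regard $\ell$ as a random polynomial, with $\bm\mu$ uniform and $y\sim p_0$. It satisfies the hypotheses of Lemma~\ref{lem:analytic}, and the left side of Eq.~\eqref{eq:batch} equals $\E\E_t[-\ln\ell(t)]$. We must therefore bound $\E h^2$.

The linear coefficient is $\ell_1=\sum_i\avg{\Gamma_{\bm\mu}^{(i)}}_y$. For fixed $y$, each summand is an expectation in a single-copy state that does not depend on $\bm\mu$. Equation~\eqref{eq:index} and $m\geq n/2$ give
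\begin{equation}\label{eq:linear}
\E|\ell_1|^2r^2\leq C_kb^2r^2n^{-k}.
\end{equation}
For $b=1$ there are no other coefficients, and the proposition follows.

Now let $2\leq b\leq c_*$. Generate $\bm\mu$ by choosing a uniform $(2k-1)$-subset $\bm\nu$ and then a uniform index $j\notin\bm\nu$. For fixed $\bm\nu$, the $D=2m-2k+1\geq n$ operators $P_j=\Gamma_{\bm\nu\cup\{j\}}$ satisfy the assumptions of Sec.~\ref{sec:star}. For $|z|=r$, let $f$ be either the real or the imaginary part of
\begin{equation}
r^{-2}\Big[\prod_{i=1}^b(1+zx_i)-1-z\sum_{i=1}^bx_i\Big].
\end{equation}
Its Fourier coefficients vanish for $|S|\leq1$ and otherwise obey $|\hat f(S)|\leq r^{|S|-2}$. Lemma~\ref{lem:gen}, with weight $r^2$ on each $\alpha_i$ and weight $0$ on any padding, gives
\begin{equation}\label{eq:J}
J(f)^2\leq r^{-4}\big[(1+r^4)^{b/2}-1\big].
\end{equation}

To apply Lemma~\ref{lem:star}, we truncate $f$. Set $B=b^2e^{3br^2}$. By (F4),
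\begin{equation}
\|f\|_4^2\leq r^{-4}\big(e^{3br^2}-1-3br^2\big)\leq5B.
\end{equation}
Let $f_0$ be obtained by clipping $f$ to $[-B,B]$ and then subtracting the mean. Clipping changes $f$ pointwise by at most $f^2/B$, and $f$ has mean zero. Hence
\begin{equation}
|f_0|\leq2B,\qquad\|f-f_0\|_2\leq\|f\|_4^2/B\leq5.
\end{equation}
The error term of Lemma~\ref{lem:star} for $f_0$ is at most a constant times
\begin{equation}
b^{15/2}\,e^{9br^2}\,n^{-1/8}\leq n^{0.075}\cdot n^{0.005184}\cdot n^{-0.125}\leq1.
\end{equation}
This is the only place where we use $b\leq c_*$. Since $I$ and $J$ are seminorms dominated by the 2-norm, we conclude that
\begin{equation}\label{eq:IJ}
I(f)\leq I(f_0)+5\leq J(f_0)+C\leq J(f)+C.
\end{equation}

By Parseval's identity, $\sum_{l\geq2}|\ell_l|^2r^{2l}$ is the average of $|\ell(z)-1-\ell_1z|^2$ over the circle $|z|=r$. For fixed $z$ and $\bm\nu$, the expectation of the latter quantity over $j$ and $y$ is $r^4$ times the sum of $I(f)^2$ over the two choices of $f$. Equations~\eqref{eq:J} and~\eqref{eq:IJ} therefore give
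\begin{equation}\label{eq:higher}
\E\sum_{l\geq2}|\ell_l|^2r^{2l}\leq C\big[(1+r^4)^{b/2}-1+r^4\big]\leq C\big(e^{br^4/2}-1\big).
\end{equation}
For $A\geq1$ and $x,x'\geq0$, we have $\ln[1+x'+A(e^x-1)]\leq x'+Ax$. Thus Eqs.~\eqref{eq:linear} and~\eqref{eq:higher} imply
\begin{equation}
\ln(1+\E h^2)\leq C_kb^2r^2n^{-k}+Cbr^4.
\end{equation}
Lemma~\ref{lem:analytic} now yields Eq.~\eqref{eq:batch}.

\section{Adaptive protocols and the proof of Theorem~\ref{thm:main}}\label{sec:adaptive}

\subsection{The lower bounds}

Consider a $c$-copy protocol that solves the task with at most $M$ copies, where $c=1$ or $2\leq c\leq c_*$. Let
\begin{equation}
R\coloneqq
\begin{cases}
C_k\,\eps^2n^{-k}, & c=1,\\
C_k\,(c\,\eps^2n^{-k}+\eps^4), & c\geq2,
\end{cases}
\end{equation}
so that Proposition~\ref{prop:batch} bounds the averaged relative entropy of any batch of $b\leq c$ copies by $bR$.

Put $s=\lfloor n/2k\rfloor\geq1$. Draw a uniformly random sequence of disjoint $2k$-subsets $\bm\mu_1,\ldots,\bm\mu_s$, and draw independent uniform strengths $t_1,\ldots,t_s\in[3\eps,6\eps]$. Define
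\begin{equation}
\rho=2^{-n}\prod_{j=1}^{s}(\openone+t_j\Gamma_{\bm\mu_j}),\qquad
\rho^-=2^{-n}\prod_{j=1}^{s-1}(\openone+t_j\Gamma_{\bm\mu_j}).
\end{equation}
The factors are positive and commute, so these are states. The only monomials of degree $2k$ with nonzero expectation are the ones displayed. Let $\mathbb P$ and $\mathbb P^-$ be the distributions of the protocol's full record on $\rho$ and $\rho^-$.

Let the protocol report the set of monomials of degree $2k$ whose estimates exceed $3\eps/2$. Whenever it succeeds, this is exactly the set of hidden monomials. Let $\mathcal E_j$ be the event that the reported set is $\{\bm\mu_l:l\neq j\}$. These $s$ events are disjoint, and on input $\rho$ each of them is a failure. By exchangeability,
\begin{equation}\label{eq:events}
\E\,\mathbb P(\mathcal E_s)\leq\frac1{3s},\qquad\text{whereas}\qquad\mathbb P^-(\mathcal E_s)\geq\frac23\quad\text{for every draw}.
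\end{equation}
Data processing gives $\KL(\mathbb P^-\|\mathbb P)\geq\frac23\ln[1/\mathbb P(\mathcal E_s)]-\ln2$. Averaging, and using Jensen's inequality and Eq.~\eqref{eq:events}, we obtain
\begin{equation}\label{eq:KLlower}
\E\KL(\mathbb P^-\|\mathbb P)\geq\tfrac23\ln(3s)-\ln2\geq\tfrac1{30}\ln(3s).
\end{equation}

For the opposite bound, condition on the first $s-1$ subsets and strengths. They leave $2m$ indices unused, where $m=n-k(s-1)$ satisfies $2m-2k\geq n$. The set $\bm\mu_s$ is a uniform $2k$-subset of these indices. The unused Majorana operators generate a full matrix algebra of dimension $2^m\times2^m$, which commutes with $\Gamma_{\bm\mu_1},\ldots,\Gamma_{\bm\mu_{s-1}}$. The Hilbert space therefore factorizes so that
\begin{equation}
\rho^-=\sigma\otimes2^{-m}\openone,\qquad\rho=\sigma\otimes\rho_{\bm\mu_s,t_s},
\end{equation}
with $\sigma$ independent of $(\bm\mu_s,t_s)$. Treating the copies of $\sigma$ as ancillas, each round of the protocol becomes a POVM on at most $c$ copies of the second factor.

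By the chain rule, $\KL(\mathbb P^-\|\mathbb P)$ is the expectation, under $\mathbb P^-$, of the sum of the relative entropies of the individual rounds. The law $\mathbb P^-$ does not depend on $(\bm\mu_s,t_s)$. We may thus average over these variables separately for each history, and Proposition~\ref{prop:batch} bounds a round with $b$ copies by $bR$. The batch sizes sum to at most $M$, so
\begin{equation}\label{eq:KLupper}
\E\KL(\mathbb P^-\|\mathbb P)\leq MR.
\end{equation}
Since $s\geq n/4k$, Eqs.~\eqref{eq:KLlower} and~\eqref{eq:KLupper} give $M=\Omega_k(R^{-1}\log n)$. This proves the lower bounds in Eqs.~\eqref{eq:main1} and~\eqref{eq:main2}.

\subsection{The upper bounds}

For $c=1$, Theorem~1 of Ref.~\cite{ZRM} gives Eq.~\eqref{eq:zrm}, which is $\O_k(n^k\eps^{-2}\log n)$.

For $c\geq2$, Theorem~6 of Ref.~\cite{KGKB} states that any $L$ Pauli observables can be estimated to error $\eps$, with probability at least $0.99$, from $\O(\eps^{-4}\log L)$ two-copy measurements. With $L\leq(2n)^{2k}$, this gives Eq.~\eqref{eq:main2} whenever $\eps^{-2}\leq n^k/c$.

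In the remaining case, $c\leq n^{1/100}$ implies $c\leq n^k/c<\eps^{-2}$. Also $c\leq\sqrt n\leq n/k$. Theorem~\ref{thm:upper} therefore applies, which completes the proof of Theorem~\ref{thm:main}.

Finally, if $\eps\geq n^{-1/400}$, then $10^{-6}\eps^{-2}\ln n\leq n^{1/100}$. Every $c\leq c_*$ then also satisfies $n^k/c\geq\eps^{-2}$. Corollary~\ref{cor:threshold} follows.

\end{document}
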